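# Sparsest Representations over Arithmetic Dictionaries are Most Likely Easy to Find at High Precision

Claude

*Autonomous unpublished manuscript*

**Abstract**

Elad showed that a representation $s=\mathbf D\alpha$ with random coefficients on linearly independent atoms is almost surely a sparsest one. He asked whether the Spark or the signature of $\mathbf D$ also governs pursuit algorithms. We give a polynomial-time pursuit that reaches his limit, provided that the dictionary has arithmetic structure and the signal is known to very high precision.

Let $\mathbf D$ be any $N\times L$ integer matrix with entries bounded by $B$. Take any support of at most $K$ atoms, with independent standard Gaussian coefficients. Suppose $s$ is given to within $2^{-p}$, for a suitable $p=O(K^2\log(2KB)+K\log N+\log(1/\delta))$. With probability at least $1-\delta$, our algorithm finds the atoms of a sparsest representation and certifies that no sparser one exists. No incoherence is assumed. The same holds, with polynomially larger $p$, for dictionaries built from roots of unity of polynomial order.

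In particular, $K+\log_2(L/\delta)$ random $\pm1$ measurements suffice at this precision. The exponent 2 in $p$ cannot be lowered for all integer dictionaries, unless random subset sum is easier than is currently known. The method does not tolerate ordinary noise levels, and does not cover dictionaries with generic real entries.

**Keywords:** Sparse representation, Spark, Signature of matrices, Lattice reduction, Smoothed analysis.

## 1 Introduction

### 1.1 General – Sparse Representations

A dictionary is a matrix $\mathbf D\in\mathbb R^{N\times L}$ with non-zero columns $d_1,\dots,d_L$, called atoms. The basic problem of the field is

$$(P_0)\qquad \min_\alpha\|\alpha\|_0\quad\text{subject to}\quad s=\mathbf D\alpha. \tag{1}$$

This problem is NP-hard [3]. Even for $0/1$ dictionaries, approximating its value within a factor $2^{\log^{1-\eta}L}$ is hard under a standard complexity assumption [4]. Pursuit algorithms are therefore usually analyzed under conditions on $\mathbf D$ such as incoherence.

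### 1.2 The Uniqueness Result – Average-Case Analysis

Spark$(\mathbf D)$ is the size of a smallest linearly dependent set of atoms. A representation with fewer than Spark$(\mathbf D)/2$ atoms is always the unique solution of $(P_0)$ [2].

Elad [1] showed that random coefficients double this range. To go further he introduced the *signature* $Sig_{\mathbf D}(K)$, the fraction of $K$-sets of atoms that are dependent. With a uniformly random support of size $K$ and Gaussian coefficients, the representation is a sparsest one with probability $1-Sig_{\mathbf D}(K)$. The reason is that a random point of a subspace avoids any finite family of subspaces that do not contain it.

### 1.3 Computation Beyond the Bound

That argument provides no algorithm, and [1] leaves two matters open.

The first is whether the Spark or the signature has any bearing on the success of pursuit. In the experiments of [1], Basis Pursuit and Orthogonal Matching Pursuit fail far below the uniqueness limit, and hardly react to a change in the Spark.

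The second is verification. A statement about a random source cannot be used to test the output of an algorithm. Even the worst-case test requires the Spark, which is NP-hard to compute [5].

### 1.4 This Work and Prior Art

We address both matters for *arithmetic* dictionaries (Definition 1). These include all integer and rational matrices, as well as unions of spikes, Haar and Walsh functions, and sampled sines and cosines.

The coefficients must carry polynomially many random bits above the noise level, so the noise must be exponentially small. Under this assumption we prove the following.

- For every such dictionary and every support, a deterministic polynomial-time algorithm finds a sparsest representation with high probability (Theorem 2). The lower bound on sparsity that it reports is correct on every input (Theorem 1).
- For integer dictionaries and exact data, $(P_0)$ is solved and uniqueness is decided without error, in expected polynomial time (Theorem 3).
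- In Elad's model, the algorithm certifies the generating representation with probability $1-Sig_{\mathbf D}(K)$, up to an arbitrarily small loss (Theorem 5).

Theorem 4 shows, by a reduction from random subset sum, that the high precision is unlikely to be avoidable.

Known average-case guarantees for Basis Pursuit concern incoherent dictionaries [6], Gaussian matrices [7], and fixed matrices that behave like Gaussian ones [8]. They stop short of the uniqueness limit. For $N/2<K<N$, Basis Pursuit fails on a set of signals of positive measure [9].

Message passing reaches $N=(1+o(1))K$ in the proportional regime, but uses specially designed, spatially coupled matrices [10, 11]. For arbitrary matrices and random supports, [12] obtains small prediction error with a number of rows growing like $K^4$. These methods tolerate far more noise than ours. What we gain is the exact limit, on every arithmetic dictionary.

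Our tool is lattice reduction [13], used in the manner of Lagarias and Odlyzko [14] and Frieze [15]. The closest earlier idea is due to Nguyen and Stern [16]; see also [17]. In attacking the hidden subset sum problem, they observed that short integer relations satisfied by a random combination of binary vectors are orthogonal to each of those vectors. We borrow this mechanism. That lattice reduction can certify the absence of short relations is also classical [18]. Our contribution is to turn these ideas into a solver for $(P_0)$ that handles every support, degenerate dictionaries, irrational entries and adversarial errors.

Gamarnik, Kızıldağ and Zadik [19] apply lattice reduction to regression in a complementary setting: their matrix is random, and their coefficients lie in a known discrete set. Finally, MUSIC [20] identifies atoms from the span of many signals that share a support. Here the digits of a single signal play the role of those signals.

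### 1.5 This Paper

Section 2 shows the idea on a small example. Section 3 develops and analyzes the algorithm, with each statement preceded by its proof. Section 4 relates the results to the signature, and Section 5 concludes.

## 2 A Small Example

Take the five atoms $(1,t,t^2)^T$ with $t=-2,\dots,2$. The Spark is 4, so the worst-case bound covers only one atom. Combining the atoms $t=-1$ and $t=2$ with coefficients $\sqrt2$ and $\pi$ gives

$$s\approx(4.555806,\ 4.868972,\ 13.980584)^T.$$

These numbers satisfy the small integer relation $-2s_1-s_2+s_3=0$. The inner products of $z=(-2,-1,1)^T$ with the five atoms are $4,0,-2,-2,0$, and the zeros mark the support.

Such a relation has to exist, because two integer atoms span a plane with an integer normal. An accidental relation is unlikely, by Elad's argument applied to all hyperplanes with small integer normals. This family is larger than the family of planes spanned by atoms, but it can be searched efficiently.

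## 3 Theoretical Study of Pursuit Beyond the Bound

### 3.1 Preliminaries

Logarithms are in base 2, and $K$, with $1\le K\le L$, is a known upper bound on the support size. We write $\mathbf D_{J,T}$ for the submatrix with rows $J$ and columns $T$, and $\mathbf D_T$ when all rows are kept.

For a set $\Omega$ of atoms, $r(\Omega)$ is its rank. Its closure $\mathrm{cl}(\Omega)$ is the set of all atoms in its span. The words "within $\varepsilon$" refer to the $\ell^\infty$ norm.

**Definition 1 (Arithmetic dictionary):** *Let $n,H$ be positive integers and let $\theta_1,\dots,\theta_n\in[-1,1]$. The dictionary is $(K,n,H)$-arithmetic if each of its minors of order at most $K+1$, including the empty minor $1$,*

*(a) equals $\sum_a c_a\theta_a$ for some integers $c_a$ with $\sum_a|c_a|\le H$, and*

*(b) is either zero or at least $1/H$ in absolute value.*

By (a), these minors are at most $H$ in absolute value. The algorithm is given $n$, $H$ and the $\theta_a$, but not the integers $c_a$. We assume that the $\theta_a$ and the entries of $\mathbf D$ can be computed to any number of bits in polynomial time.

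Put $H_0=((K+1)B)^{K+1}$, where $B$ is a positive integer. The Appendix verifies the following examples.

| Entries of $\mathbf D$ | $n$ | $H$ |
|---|---|---|
| Integers of absolute value at most $B$ | $1$ | $H_0$ |
| Real signed sums of at most $B$ $M$-th roots of unity | $M$ | $H_0^M$ |
| Integer polynomials of degree at most $g$ in $q$ known numbers from $[-1,1]$, with coefficient $\ell^1$ norm at most $B$ | $(g(K+1)+1)^q$ | $\max(H_0,\lceil 1/\Delta\rceil)$ |

In the last row, $\Delta$ is a lower bound on the absolute values of the non-zero minors of order at most $K+1$. Rescaling atoms, for instance to normalize them or to clear denominators, only rescales the coefficients.

**Definition 2 (Random bits):** *A random vector $\alpha$ supported on a fixed set $\Omega$ has $p$ random bits at resolution $\varepsilon$ if the following holds for each $i\in\Omega$. Almost surely, the conditional law of $\alpha_i$ given the other coefficients assigns mass at most $2^{-p}$ to every closed interval of length $\varepsilon$.*

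Three examples, each with independent coordinates, are:

- standard Gaussians, with $\varepsilon=2^{-p}$;
- arbitrary values perturbed by Gaussians of variance $\sigma^2$, with $\varepsilon=\sigma2^{-p}$;
- uniform variables on $2^p$ consecutive integers, with $\varepsilon=1/2$.

The algorithm receives a rational $\varepsilon>0$ and a rational vector $y$ within $\varepsilon$ of $s=\mathbf D\alpha$. The error $y-s$ may depend on $\alpha$ in any way.

Given a set $E$ of $k\le K$ atoms and a set $J$ of $k+1$ rows, define the *cofactor vector* $z\in\mathbb R^N$ by

$$\langle z,w\rangle=\det[\,\mathbf D_{J,E}\ \ w_J\,],\qquad w\in\mathbb R^N. \tag{2}$$

It is supported on $J$, is orthogonal to the atoms of $E$, and its entries on $J$ are signed minors of order $k$.

We first record how many bits uniqueness alone requires. Let $\Omega'$ be a set of at most $K$ atoms whose span misses some $d_i$ with $i\in\Omega$. Choose a basis $E$ of $\Omega'$, and rows $J$ on which $[\mathbf D_E\ d_i]$ has a non-zero maximal minor. The cofactor vector then satisfies $\|z\|_1\le(K+1)H$ and $|\langle z,d_i\rangle|\ge1/H$.

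If the span of $\Omega'$ comes within $\varepsilon$ of $y$, then $|\langle z,s\rangle|\le2\varepsilon(K+1)H$. Given the other coefficients, this confines $\alpha_i$ to an interval of length $4\varepsilon(K+1)H^2$. There are at most $(L+1)^K$ choices of $\Omega'$, so we obtain a quantitative form of the argument in [1].

**Proposition 1:** *Let $\mathbf D$ be $(K,n,H)$-arithmetic, let $|\Omega|\le K$, and let $\alpha$ have $p$ random bits at resolution $\varepsilon$. Except with probability $4(K+1)H^2(L+1)^K2^{-p}$, every span of at most $K$ atoms that comes within $\varepsilon$ of $y$ contains the span of $\Omega$.*

### 3.2 Part 1: A Test that Discards Atoms

Fix the integers

$$m=n(K+1),\qquad R=3(K+1)H\,2^m. \tag{3}$$

Let $J$ be a non-empty set of at most $K+1$ rows. For an integer array $c=(c_{ia})$, indexed by $i\in J$ and $1\le a\le n$, let $z(c)\in\mathbb R^N$ have entries $\sum_ac_{ia}\theta_a$ on $J$ and zeros elsewhere.

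Compute integers $u_{ia}$ with $|u_{ia}-\theta_ay_i/\varepsilon|\le1$. If $x$ is within $\varepsilon$ of $y$, then $|u_{ia}-\theta_ax_i/\varepsilon|\le2$, and therefore

$$\big|\langle u,c\rangle-\langle z(c),x\rangle/\varepsilon\big|\le2\|c\|_1. \tag{4}$$

The vectors $v(c)=(c,\langle u,c\rangle)$ form an integer lattice of rank $n|J|\le m$. In polynomial time, the LLL algorithm [13] produces a basis $b_l=v(c_l)$ whose Gram–Schmidt vectors $b_l^*$ and coefficients $\mu_{il}$ satisfy

$$|\mu_{il}|\le\tfrac12\quad(l<i),\qquad\qquad \|b_l\|_2\le2^{(i-1)/2}\|b_i^*\|_2\quad(l\le i). \tag{5}$$

**The test on $J$.** Keep the basis vectors with $\|b_l\|_2\le R$. For each kept vector and each atom, evaluate $|\langle z(c_l),d_j\rangle|$ with error at most $R^{-2}$. *Reject* atom $j$ if one of its computed values is at least $2R^{-2}$.

We show that the test detects every short relation. Suppose that $\|c\|_1\le(K+1)H$, and that $\langle z(c),x\rangle=0$ for some $x$ within $\varepsilon$ of $y$. By (4),

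$$\|v(c)\|_2\le3(K+1)H=2^{-m}R.$$

Assume $c\neq0$, and write $v(c)=\sum_{l\le t}\gamma_lb_l$ with integers $\gamma_l$ and $\gamma_t\ne0$. Then $\|b_t^*\|_2\le\|v(c)\|_2$. By (5), all of $b_1,\dots,b_t$ are kept.

Next we bound the $\gamma_l$. Since $b_1$ is a non-zero integer vector, (5) gives $\|b_l^*\|_2\ge2^{-m/2}$. The coefficient of $b_l^*$ in $v(c)$ thus satisfies

$$\Big|\gamma_l+\sum_{i>l}\gamma_i\mu_{il}\Big|\le\frac{\|v(c)\|_2}{\|b_l^*\|_2}\le R.$$

Hence $|\gamma_l|\le R+\sum_{i>l}|\gamma_i|$, and downward induction gives $\sum_l|\gamma_l|\le2^mR$.

Now suppose that $|\langle z(c),d_j\rangle|\ge1/H$. Since $z(c)=\sum_{l\le t}\gamma_lz(c_l)$, some kept vector satisfies

$$|\langle z(c_l),d_j\rangle|\ge\frac1{2^mRH}=\frac{3(K+1)}{R^2}\ge\frac6{R^2}.$$

This exceeds the rejection threshold by more than the evaluation error. We have proved:

**Lemma 1:** *Suppose that $\|c\|_1\le(K+1)H$ and that $z(c)$ is orthogonal to some vector within $\varepsilon$ of $y$. Then the test on $J$ rejects every atom with $|\langle z(c),d_j\rangle|\ge1/H$.*

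The $\theta_a$ need not be independent over the rationals. Relations among them may appear in the reduced basis, and the proof is unaffected.

### 3.3 Part 2: The Pursuit and its Certificate

The algorithm maintains a set $T$ of candidate atoms and a counter $k$.

> **Lattice Pursuit.** Start with $T=\{1,\dots,L\}$ and $k=0$. While $k\le K$ and $r(T)>k$:
>
> 1. Choose a set $J$ of $k+1$ rows such that $\mathbf D_{J,T}$ has rank $k+1$.
> 2. Run the test on $J$.
> 3. If it rejects atoms of $T$, delete them. Otherwise increase $k$ by one.
>
> Return $k$ and $T$.

There are at most $L+K+1$ iterations. To check the rank and find $J$, grow a non-singular submatrix of $\mathbf D_T$ by one row and one column at a time. If every bordering minor vanishes, the current size is the rank. By Definition 1(b), vanishing is decided by computing a minor to accuracy $1/(3H)$. Every step therefore takes polynomial time.

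Consider one iteration. Suppose that for some $x$ within $\varepsilon$ of $y$, the restriction $x_J$ is a combination of at most $k$ atoms restricted to $J$. Select a basis from those restricted atoms, and complete it to a basis of $\mathbb R^J$ using atoms of $T$. This is possible by Step 1, and at least one atom of $T$ is needed.

Let $j\in T$ be the last atom added, and let $E$ consist of the other $k$ atoms. The cofactor vector (2) is orthogonal to $x$. By Definition 1(a), it equals $z(c)$ with $\|c\|_1\le(K+1)H$. Its inner product with $d_j$ is a non-zero signed minor, so it is at least $1/H$ in absolute value. By Lemma 1, atom $j$ is rejected.

Thus the counter passes from $k$ to $k+1$ only when no such $x$ exists. No randomness was used in this argument.

**Theorem 1 (Every input):** *Let $\mathbf D$ be $(K,n,H)$-arithmetic. Lattice Pursuit runs in time polynomial in $N$, $L$, $n$, $\log H$ and the bit lengths of $y$ and $\varepsilon$. If it returns $k$, then no vector within $\varepsilon$ of $y$ is a combination of fewer than $k$ atoms.*

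### 3.4 Part 3: Random Coefficients

Let $\alpha$ be supported on $\Omega$, with $|\Omega|\le K$, and have $p$ random bits at resolution $\varepsilon$. We show that the atoms of $\mathrm{cl}(\Omega)$ are unlikely to be rejected.

Suppose that a test on $J$ rejects some $j\in\mathrm{cl}(\Omega)$ through a kept vector $v(c)$, and put $z=z(c)$. Then

$$\|c\|_2\le R,\qquad|\langle u,c\rangle|\le R,\qquad|\langle z,d_j\rangle|\ge R^{-2}.$$

Applying (4) with $x=s$ gives

$$|\langle z,s\rangle|\le\varepsilon(1+2\sqrt m)R\le\varepsilon R^2. \tag{6}$$

Expand $d_j$ in a basis chosen from $\Omega$. By Cramer's rule, each of the at most $K$ coefficients is a ratio of minors, and so is at most $H^2$ in absolute value. Since $KH^2\le R^2$,

$$|\langle z,d_i\rangle|\ge R^{-4}\quad\text{for some }i\in\Omega. \tag{7}$$

Let $\mathcal Z$ be the set of all pairs $(J,c)$ with $1\le|J|\le K+1$ and $\|c\|_2\le R$ for which $z(c)$ satisfies (7). This set does not depend on $\alpha$ or $y$, and

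$$|\mathcal Z|\le N^{K+1}(2R+1)^m.$$

Fix a pair in $\mathcal Z$ and an index $i$ as in (7), and condition on the coefficients other than $\alpha_i$. Then (6) confines $\alpha_i$ to an interval of length $2\varepsilon R^6$. This has probability at most $2R^62^{-p}$.

By a union bound, the probability that any test rejects an atom of $\mathrm{cl}(\Omega)$ is at most $2^{p_0-p}$, where

$$p_0=(K+1)\log N+(m+6)\log(3R). \tag{8}$$

The bound covers all row sets at once, so the adaptive choice of $J$ does not matter.

Outside this event, the final set $T$ contains $\mathrm{cl}(\Omega)$. Since $s$ is a combination of $r(\Omega)$ atoms, Theorem 1 gives $k\le r(\Omega)\le K$. The loop must therefore have stopped with $r(T)\le k$, and

$$r(T)\le k\le r(\Omega)\le r(T).$$

It follows that $k=r(\Omega)$ and $T=\mathrm{cl}(\Omega)$.

Any basis chosen from $T$ represents $s$ with $k$ atoms, which is optimal by Theorem 1. To estimate the coefficients, solve $k$ independent equations with $y$ in place of $s$. The entries of the inverse matrix are at most $H^2$ in absolute value, so the error is at most $KH^2\varepsilon$. This gives our main result.

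**Theorem 2 (Every arithmetic dictionary, every support):** *Let $\mathbf D$ be $(K,n,H)$-arithmetic, and let $\Omega$ be any set of at most $K$ atoms. Let $\alpha$ be supported on $\Omega$ with $p$ random bits at resolution $\varepsilon$, and let $y$ be any rational vector within $\varepsilon$ of $s=\mathbf D\alpha$. With probability at least $1-2^{p_0-p}$:*

1. *Lattice Pursuit returns $k=r(\Omega)$ and $T=\mathrm{cl}(\Omega)$.*
2. *Every basis chosen from $T$ is the support of a solution of $(P_0)$, whose coefficients are determined by $y$ to within $KH^2\varepsilon$.*

*Here $p_0=O(n^2K^2+nK\log H+K\log N)$. For integer entries bounded by $B$,*

$$p_0=O\big(K^2\log(2KB)+K\log N\big).$$

### 3.5 Part 4: Exact Data and Certified Uniqueness

Now let $\mathbf D$ and $s\ne0$ have integer entries. Run the pursuit with $y=s$, $\varepsilon=1/2$, $n=1$, $\theta_1=1$ and the enlarged parameter $H=2H_0^2$.

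Call the run *successful* if $r(T)=k\le K$ and $s$ lies in the span $V$ of $T$. This can be checked exactly. By Theorem 1, a successful run solves $(P_0)$. We claim that it also determines all the solutions.

Let $I$ be the set of $k$ rows whose test raised the counter to its final value, and let $T'$ be the candidate set at that time. Then:

$(*)$ *No non-zero integer vector supported on $I$, with entries at most $H$ in absolute value, is orthogonal to $s$.*

Indeed, $\mathbf D_{I,T'}$ has rank $k$, so such a vector would have a non-zero integer inner product with an atom of $T'$. By Lemma 1 that atom would have been rejected, and the counter would not have been raised.

Let $E$ and $E'$ be two sets of $k$ atoms, each representing $s$. Both $\mathbf D_{I,E}$ and $\mathbf D_{I,E'}$ are non-singular. Otherwise $s_I$ would be a combination of at most $k-1$ restricted atoms, which Section 3.3 excludes.

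For a row $i\notin I$, let $z$ and $z'$ be the cofactor vectors of $E$ and $E'$ on $I\cup\{i\}$. Their $i$-th entries are non-zero. The vector $z_i'z-z_iz'$ is supported on $I$, is orthogonal to $s$, and has entries at most $2H_0^2$ in absolute value. By $(*)$ it vanishes, so $z$ and $z'$ are parallel.

As $i$ varies, the $N-k$ vectors $z$ span the orthogonal complement of the atoms in $E$, and the same is true of the $z'$ and $E'$. Hence $E$ and $E'$ have the same span. The supports of the solutions of $(P_0)$ are therefore exactly the bases of $V$ made of atoms. The solution is unique if and only if $V$ contains exactly $k$ atoms.

If the run is not successful, we search all of the at most $(L+1)^K$ supports of size at most $K$. By Theorem 2, an extra $K\log(L+1)$ random bits make the expected cost of this search polynomial.

**Theorem 3 (Integer dictionaries, exact data):** *There is a deterministic algorithm that solves $(P_0)$ and decides whether the solution is unique, for every integer dictionary and every integer signal having a representation with at most $K$ atoms.*

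*Suppose further that $s=\mathbf D\alpha$ with $\alpha_i=a_i+\xi_i$ on a fixed support of size at most $K$. Here the $a_i$ are arbitrary integers, and the $\xi_i$ are independent and uniform on $\{1,\dots,2^p\}$. If $p\ge p_0+K\log(L+1)$, with $p_0$ evaluated at $n=1$ and $H=2H_0^2$, then the expected running time is polynomial in $p$ and the bit lengths of $\mathbf D$ and the $a_i$.*

The $a_i$ may be much larger than $2^p$. The hardness of $(P_0)$ thus disappears under an arbitrarily small relative perturbation of the non-zero coefficients, as long as the perturbation has enough digits.

### 3.6 Part 5: Is the Precision Necessary?

For integer dictionaries, Proposition 1 needs $O(K\log(2LB))$ bits, whereas Theorem 2 needs about $K^2$. We relate this gap to a classical problem.

In *random subset sum*, the weights $a_1,\dots,a_K$ are independent and uniform on $\{1,\dots,2^p\}$, and $b\in\{0,1\}^K$ is uniform. Given the weights and $t=\sum_ia_ib_i$, one must find a subset of the weights with sum $t$. The problem is solvable in polynomial time when $p$ is a sufficiently large multiple of $K^2$ [14, 15]. We know of no polynomial-time method for $p=K^{2-\eta}$ with a fixed $\eta\in(0,1)$.

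Let $\mathbf D^{(K)}$ have the atoms $e_g$ and $e_g+e_0$ for $g=1,\dots,K^3$, where $e_0,e_1,\dots$ are coordinate vectors. Given a subset sum instance, choose distinct indices $g_1,\dots,g_K$ uniformly at random and form

$$s=te_0+\sum_ia_ie_{g_i}=\sum_ia_i(e_{g_i}+b_ie_0).$$

This signal has a uniformly random support of size $K$, conditioned on containing no complete pair $\{e_g,e_g+e_0\}$. The excluded event has probability at most $\binom K2/(2K^3-1)\le1/K$.

Every representation of $s$ uses an atom from each of the $K$ chosen pairs. A sparsest one uses exactly one from each, and its coefficient must be $a_i$. Reading coordinate $0$ then gives a subset with sum $t$.

**Theorem 4 (Precision):** *Suppose an algorithm solves $(P_0)$ over the $0/1$ dictionary $\mathbf D^{(K)}$ with probability $\rho$, for a uniformly random support of size $K$ and independent coefficients uniform on $\{1,\dots,2^p\}$. Then, with polynomial overhead, it solves random subset sum with $K$ weights of $p$ bits with probability at least $\rho-1/K$.*

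The matrix $\mathbf D^{(K)}$ consists of unit vectors and the incidence matrix of a star, so it is totally unimodular. We may therefore take $H=1$, and (8) gives $p_0=(1+o(1))K^2$. On this dictionary, the exponent 2 is optimal unless random subset sum is easier than is currently known. This conclusion is conditional, and it does not say that every dictionary needs so many bits.

## 4 Relation to the Signature and to Average Performance

We return to the source of [1]. The support $\Omega$ is a uniformly random set of $K<L$ atoms, and the coefficients are independent standard Gaussians.

Let $U$ be the probability that $\alpha$ is the only solution of $(P_0)$. There are three cases.

- If $\Omega$ is dependent, there is a sparser representation.
- If $\Omega$ is independent and $\mathrm{cl}(\Omega)\neq\Omega$, exchanging one atom gives another representation with at most $K$ atoms.
- If $\Omega$ is independent and $\mathrm{cl}(\Omega)=\Omega$, Proposition 1 with $\varepsilon\to0$ shows that $\alpha$ is almost surely the only solution.

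So $U$ is the probability of the third case. Let $X=|\mathrm{cl}(\Omega)\setminus\Omega|$ when $\Omega$ is independent, and $X=0$ otherwise. Then $U=1-Sig_{\mathbf D}(K)-\Pr(X\ge1)$. Adding one uniformly random atom to $\Omega$ shows that

$$\mathbb E X=(L-K)\big(Sig_{\mathbf D}(K+1)-Sig_{\mathbf D}(K)\big).$$

In passing, this confirms that the signature is monotone, as conjectured in [1]. Since $0\le X\le L-K$, we have $\mathbb EX/(L-K)\le\Pr(X\ge1)\le\mathbb EX$. Applying Theorems 1 and 2 to each support gives the following.

**Theorem 5 (The signature governs Lattice Pursuit):** *Let $\mathbf D$ be $(K,n,H)$-arithmetic, and let $\alpha$ be drawn as above. Suppose the signal is given to within $\varepsilon=2^{-p}$, where $p$ is an integer with $p\ge p_0+\log(1/\delta)$.*

1. *The pursuit returns $k=K$, certifying that $\alpha$ is a sparsest representation, with probability between $1-Sig_{\mathbf D}(K)-\delta$ and $1-Sig_{\mathbf D}(K)$.*
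2. *It returns $k=K$ and $T=\Omega$ with probability at least $U-\delta$, where*

$$1-Sig_{\mathbf D}(K)-(L-K)\big(Sig_{\mathbf D}(K+1)-Sig_{\mathbf D}(K)\big)\le U\le1-Sig_{\mathbf D}(K+1).$$

In particular, $U=1$ for $K\le\mathrm{Spark}(\mathbf D)-2$. At $K=\mathrm{Spark}(\mathbf D)-1$ the representation is still almost surely a sparsest one, but ties can occur.

As an example, take the entries $2\cos(\pi ij/L)$ with $0\le i<N<L$ and $0\le j<L$. The rows sample the first $N$ Chebyshev polynomials at distinct points, so the Spark is $N+1$. At the stated precision, $N=K+1$ such samples suffice, where Prony's method uses $2K$.

Finally, let the entries of $\mathbf D$ be independent random signs, and fix $\Omega$ with $|\Omega|=K<N$. An $r$-dimensional subspace is parametrized by $r$ of its coordinates, so it contains at most $2^r$ sign vectors [21]. Expose the atoms one by one, starting with those of $\Omega$. Each lies in the span of the previously exposed atoms of $\Omega$ with probability at most $2^{K-N}$. Hence $\Omega$ is independent and equal to its closure, except with probability $L2^{K-N}$. Theorem 2 now yields:

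**Theorem 6 (Random $\pm1$ dictionaries):** *Let $\mathbf D$ have independent uniform $\pm1$ entries. Let $\alpha$ have a fixed support of size $K<N$ and independent standard Gaussian coefficients, independent of $\mathbf D$. Suppose the signal is given to within $2^{-p}$, for a suitable $p=O(K^2\log(2K)+K\log N+\log(1/\delta))$. Then Lattice Pursuit finds the support in polynomial time, with probability at least $1-L2^{K-N}-\delta$.*

When $K$ is proportional to $L$, the thresholds of Basis Pursuit [7] and of message passing with independent matrix entries [10] exceed $K$ by a constant factor. For sign matrices at high precision, that gap is not a barrier to polynomial-time recovery.

## 5 Conclusions

Over arithmetic dictionaries, and at polynomially many bits of precision, the randomness that makes a representation the sparsest also lets us find it and certify its optimality. The Spark and the signature then describe the performance of a polynomial-time pursuit, with no assumption on coherence.

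Two questions remain. The first concerns dictionaries with generic real entries, such as the Gaussian ones used in [1]. Our results apply to a rounded Gaussian matrix only if the rounded matrix is the one that generates the signal. The second is whether far fewer than $K^2$ bits suffice when the Spark is a constant factor larger than $K$. The dictionary of Theorem 4 has Spark 4, and does not rule this out.

## Appendix – Three Families of Arithmetic Dictionaries

Each case uses the expansion of a minor of order $r\le K+1$ into $r!$ products, together with the bound $r!B^r\le H_0$.

**Integer entries.** Every such minor is an integer of absolute value at most $H_0$. Take $\theta_1=1$.

**Roots of unity.** Every such minor is a signed sum of at most $H_0$ $M$-th roots of unity. Being real, it equals its real part. This gives Definition 1(a) with $\theta_a=\cos(2\pi a/M)$, for $a=1,\dots,M$.

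The minor is also an algebraic integer of degree at most $M$, and all its conjugates have absolute value at most $H_0$. If it is non-zero, the product of its conjugates is a non-zero integer. Its absolute value is then at least $H_0^{-(M-1)}$, which gives (b).

This family contains the entries $0$, $\pm1$ and $2\cos(2\pi a/M)$. When $4$ divides $M$, it also contains $2\sin(2\pi a/M)$.

**Few real parameters.** Every such minor is an integer polynomial in the $q$ parameters, of degree at most $g(K+1)$ and with coefficient $\ell^1$ norm at most $H_0$. Take as the $\theta_a$ the values of the monomials of degree at most $g(K+1)$ in each parameter. This gives (a), and (b) holds by the definition of $\Delta$. For fixed $q$, the precision and the running time depend polynomially on $g$, $K$, $\log B$ and $\log(1/\Delta)$.
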